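\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{definition}[theorem]{\indent Definition}
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{remark}[theorem]{\indent Remark}
\newtheorem{example}[theorem]{\indent Example}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\bC}{\widetilde{\mathbf{C}}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\oZ}{\overline{Z}}
\allowdisplaybreaks

\begin{document}

\title{\bf Deterministic Dynamic Stackelberg Games: A Short Derivation and a Corrected Characterization of the Open-Loop Equilibrium Solution}
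\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} For a discrete-time linear-quadratic Stackelberg game with nonnegative definite weights, Ni, Liu and Zhang state that a unique open-loop equilibrium solution exists if and only if two Riccati-like recursions are nonsingular. We give a short proof of the ``if'' part and of the formulas for the solution, with no added hypothesis. The leader's variational analysis is replaced by one application of the chain rule. The ``only if'' part is false, as two-stage examples show, and we prove a corrected necessary and sufficient condition in the same generality. The solution can also fail to be weakly time-consistent. If the follower's response is restarted at each deviation and the leader's own control weight is positive definite, a Riccati condition characterizes unique solvability for all initial pairs in the horizon, and the solution is then time-consistent.

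\medskip
{\bf Key words:} Stackelberg game, linear-quadratic problem, Riccati equation, time inconsistency

\section{Introduction}

In an open-loop Stackelberg game, the leader announces a whole control sequence and the follower answers it optimally. Simaan and Cruz \cite{SC} treated the linear-quadratic (LQ, for short) case as a static problem in the space of controls; see \cite{BO} for the general theory. Kydland \cite{K} observed that the leader usually wishes to revise her plan once the game is under way. A classical answer to such a conflict, due to Strotz \cite{S}, is to seek an equilibrium among the successive selves of the decision maker. Continuous-time Stackelberg games are studied from this viewpoint in \cite{MY,WYZ}, and with closed-loop strategies in \cite{LMW}.

The work closest to ours is that of Ni, Liu and Zhang \cite{NLZ}, who define an open-loop equilibrium solution in discrete time. (We refer throughout to the arXiv text of March 2022.) Their main result, Theorem 3.10, asserts that this solution exists uniquely exactly when Condition (R) below holds. Their Theorem 3.12 asserts that it is weakly time-consistent. Their proof takes the follower's response from a theorem on mean-field stochastic control. It then expands the leader's cost to second order along two perturbed forward systems, and introduces a family of adjoint equations indexed by the time of deviation, which is finally collapsed and decoupled. We know of no other proof.

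The equivalence in \cite[Theorem 3.10]{NLZ} cannot be proved as printed, because one direction is false. What we establish is the following.

\begin{itemize}
\item[1.] Condition (R) implies unique existence, with the formulas of \cite{NLZ} and under the same assumptions (Theorem \ref{main}). The proof rests on one observation: all selves of a player minimize the \emph{same} convex function, each along its own subspace. The leader's equilibrium condition is therefore the ordinary Stackelberg first-order condition, with the follower's response matrix cut down to its block lower triangular part. No expansion of the cost and no family of adjoint equations is needed.

\item[2.] Neither of the two invertibility requirements that (R) places on the leader is necessary (Examples \ref{ex1} and \ref{ex2}). Theorem \ref{exact} gives a backward recursion that does characterize unique existence, for all nonnegative definite weights.

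\item[3.] Weak time consistency can fail even under (R) (Example \ref{ex3}). Suppose that the definition is changed so that the follower's response is restarted at the time of deviation, and that the leader's own control weight is positive definite. Then a condition of the form (R) is equivalent to unique solvability for all initial pairs in the horizon, and it gives time consistency (Theorem \ref{restart}).
\end{itemize}

Several ingredients are borrowed. The coefficient matrices and the backward elimination in Section \ref{pf-main} come from \cite{NLZ}, the static viewpoint goes back to \cite{SC}, and completion of squares is standard. Propagating a subspace in place of a Riccati solution is the classical idea behind Radon's lemma; see \cite{AFIJ}. For continuous-time Nash games, Engwerda and Weeren \cite{EW} already showed that an equilibrium may exist when the Riccati equations have no solution, and characterized unique existence by the invertibility of one matrix. Restarting the problem at the time of deviation follows the continuous-time treatments \cite{MY,WYZ}. None of our proofs invokes a result from these works.

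Section 2 describes the game. Section 3 states the results and Section 4 proves them. Section 5 contains the counterexamples, and Section 6 concludes.

\emph{Notations}. Let $\T_t=\{t,\ldots,N-1\}$. The restriction of a sequence $v$ to $\T_k$ is $v|_{\T_k}$. For a symmetric matrix $S$, write $|z|_S^2=z^TSz$. Empty sums are zero, empty products are identities, and ``invertible'' includes being square.

\section{Stackelberg game}

The follower chooses $u_k\in\R^{m_1}$ and the leader chooses $v_k\in\R^{m_2}$, $k\in\T_t$. The state and their respective costs $J_1,J_2$ are
\begin{gather}
X_{k+1}=AX_k+B_1u_k+B_2v_k,\qquad X_t=x\in\R^n,\\
J_i(t,x;u,v)=\sum_{k=t}^{N-1}\big(|X_k|^2_{Q_i}+|u_k|^2_{R_i}+|v_k|^2_{W_i}\big)+|X_N|^2_{G_i},\qquad i=1,2.
\end{gather}
As in \cite{NLZ}, the weights $Q_i,R_i,W_i,G_i$ are symmetric and nonnegative definite. Thus $J_i(t,x;\cdot,\cdot)$ is a nonnegative convex quadratic function.

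We use two elementary facts. First, if $(u,v)$ and $(u',v')$ agree before time $k$, they share the state $X_k$ and the costs paid before $k$. Hence
\begin{equation}\label{same}
J_i(k,X_k;u'|_{\T_k},v'|_{\T_k})-J_i(k,X_k;u|_{\T_k},v|_{\T_k})=J_i(t,x;u',v')-J_i(t,x;u,v).
\end{equation}
Second, for $\ell>k$ the derivatives of $X_\ell$ with respect to $u_k$ and $v_k$ are $A^{\ell-k-1}B_1$ and $A^{\ell-k-1}B_2$. So the gradient of $J_2(t,x;\cdot,\cdot)$ is given by
\begin{equation}\label{grad}
\begin{gathered}
p_k:=\tfrac12\nabla_{u_k}J_2=R_2u_k+B_1^TZ_{k+1},\qquad q_k:=\tfrac12\nabla_{v_k}J_2=W_2v_k+B_2^TZ_{k+1},\\
Z_k=Q_2X_k+A^TZ_{k+1},\qquad Z_N=G_2X_N.
\end{gathered}
\end{equation}

\section{Open-loop equilibrium solution}

\subsection{Definition}

The following notion is that of \cite[Definition 3.1]{NLZ}.

\begin{definition}\label{def}
The game has the unique open-loop equilibrium solution $(u^*,v^*)$ for the initial pair $(t,x)$ when the following hold.
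\begin{itemize}
\item[i)] To every $v$ there corresponds exactly one $\bar u=:\alpha^t(x,v)$ with
\begin{equation}\label{fol}
J_1(k,X_k;\bar u|_{\T_k},v|_{\T_k})\le J_1(k,X_k;(u_k,\bar u|_{\T_{k+1}}),v|_{\T_k}),\qquad \forall u_k\in\R^{m_1},
\end{equation}
at every $k\in\T_t$. Here $X$ is the state under $(\bar u,v)$.
\item[ii)] Exactly one $v^*$ satisfies
\begin{equation}\label{lead}
J_2(k,X_k^*;\alpha^t(x,v^*)|_{\T_k},v^*|_{\T_k})\le J_2(k,X_k^*;\alpha^t(x,v^{*-k})|_{\T_k},v^{*-k}|_{\T_k}),\qquad\forall v_k\in\R^{m_2},
\end{equation}
at every $k\in\T_t$. Here $v^{*-k}$ is $v^*$ with its entry at time $k$ replaced by $v_k$, and $X^*$ is the state under $(\alpha^t(x,v^*),v^*)$.
\item[iii)] $u^*=\alpha^t(x,v^*)$.
\end{itemize}
\end{definition}

On the right of (\ref{lead}), the follower's response is computed from $(t,x)$, but the cost is evaluated along the state that starts from $(k,X_k^*)$. This is made explicit in \cite[(3.6), (3.7)]{NLZ}.

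\subsection{Characterizations}

Starting from $P_N=G_1$, define backward, as long as $M_k$ is positive definite,
\begin{gather*}
M_k=R_1+B_1^TP_{k+1}B_1,\quad H_k^3=M_k^{-1}B_1^T,\quad H_k^1=H_k^3P_{k+1}A,\quad H_k^2=H_k^3P_{k+1}B_2,\\
\tA_k=A-B_1H_k^1,\qquad \tB_k=B_2-B_1H_k^2,\qquad \tC_k=-B_1H_k^3,\\
C_k=B_2^TP_{k+1}\tA_k,\qquad P_k=Q_1+\tA_k^TP_{k+1}A.
\end{gather*}
The matrices $M_k,\tC_k,P_k$ are symmetric.

\begin{proposition}\label{follower}
Part i) of Definition \ref{def} holds if and only if $M_k>0$ for all $k\in\T_t$. In this case $u=\alpha^t(x,v)$ and its state are given by
\begin{equation}\label{resp}
\left\{\begin{array}{ll}
u_k=-(H_k^1X_k+H_k^2v_k+H_k^3\pi_{k+1}),&k\in\T_t,\\[1mm]
X_{k+1}=\tA_kX_k+\tB_kv_k+\tC_k\pi_{k+1},&X_t=x,\\[1mm]
\pi_k=C_k^Tv_k+\tA_k^T\pi_{k+1},&\pi_N=0.
\end{array}\right.
\end{equation}
\end{proposition}

For the leader, let $\Phi_{\ell,k}=\tA_{\ell-1}\cdots\tA_k$ and
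\begin{equation}\label{Delta}
\Delta_k=C_k\sum_{i=t}^{k-1}\Phi_{k,i+1}\tC_i\Phi_{k,i+1}^T,\qquad E_k=H_k^2+H_k^1\Delta_k^T.
\end{equation}
The matrix $\Delta_k$ is written $\sum_{i=t}^{k-1}D_i^{(k)}$ in \cite{NLZ}. With these abbreviations, the coefficient matrices of that paper are
\begin{gather*}
F_k=W_2+E_k^TR_2H_k^2,\qquad O_k=E_k^TR_2H_k^1,\qquad \bC_k^T=(0~~0~~\tC_k),\qquad \mathbf S_k^T=(0~~0~~H_k^3),\\
\bD_k=\begin{pmatrix}B_2-B_1E_k\\ \tB_k+\tA_k\Delta_k^T\\ (H_k^3)^TR_2E_k\end{pmatrix},\qquad
\mathbf H_k=\begin{pmatrix}Q_2\\ (H_k^1)^TR_2H_k^1\\0\end{pmatrix},\qquad
\mathbf K_k=\begin{pmatrix}0\\ (H_k^1)^TR_2H_k^2\\ C_k^T\end{pmatrix},\\
\mathbf L_k=\begin{pmatrix}A^T&0&0\\ -(H_k^1)^TB_1^T&\tA_k^T&(H_k^1)^TR_2H_k^3\\0&0&\tA_k^T\end{pmatrix},\qquad
\mathbf G=\begin{pmatrix}G_2\\0\\0\end{pmatrix}.
\end{gather*}

\begin{proposition}\label{leader}
Let $M_k>0$ for all $k\in\T_t$. For each $v$, the equations
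\begin{align}
X_{k+1}&=\tA_kX_k+\tB_kv_k+\bC_k^T\bZ_{k+1},\label{a}\\
\bZ_k&=\mathbf H_kX_k+\mathbf K_kv_k+\mathbf L_k\bZ_{k+1},\qquad \bZ_N=\mathbf GX_N,\label{b}
\end{align}
$k\in\T_t$, have exactly one solution with $X_t=x$. The control $v^*=v$ satisfies (\ref{lead}) at time $k$ if and only if
\begin{equation}\label{c}
0=O_kX_k+F_kv_k+\bD_k^T\bZ_{k+1}.
\end{equation}
\end{proposition}

Starting from $\bT_N=\mathbf G$, define
\begin{equation}\label{ric}
\left\{\begin{array}{l}
\Omega_k=I-(\bC_k^T-\tB_kF_k^{-1}\bD_k^T)\bT_{k+1},\qquad \Psi_k=\Omega_k^{-1}(\tA_k-\tB_kF_k^{-1}O_k),\\[1mm]
\bT_k=\mathbf H_k-\mathbf K_kF_k^{-1}O_k+(\mathbf L_k-\mathbf K_kF_k^{-1}\bD_k^T)\bT_{k+1}\Psi_k.
\end{array}\right.
\end{equation}
Statement ii) of \cite[Theorem 3.10]{NLZ} is the following.

\medskip
{\bf Condition (R).} For every $k\in\T_t$, $M_k>0$ and the matrices $F_k$, $\Omega_k$ are invertible.

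\begin{theorem}\label{main}
Under (R), the game has a unique open-loop equilibrium solution for $(t,x)$, for every $x\in\R^n$. It is given by $X_t^*=x$, $X_{k+1}^*=\Psi_kX_k^*$ and
\begin{equation}\label{sol}
v_k^*=-F_k^{-1}(O_k+\bD_k^T\bT_{k+1}\Psi_k)X_k^*,\qquad
u_k^*=-(H_k^1+\mathbf S_k^T\bT_{k+1}\Psi_k)X_k^*-H_k^2v_k^*.
\end{equation}
\end{theorem}

To obtain an equivalence, we remove the inverses from (\ref{ric}). Let $d_N=n$, $U_N=I$ and $\bV_N=\mathbf G$. Given $U_{k+1}$ and $\bV_{k+1}$ with $d_{k+1}$ columns, consider the linear equations
\begin{equation}\label{ker}
U_{k+1}\theta=\tA_ky+\tB_kw+\bC_k^T\bV_{k+1}\theta,\qquad 0=O_ky+F_kw+\bD_k^T\bV_{k+1}\theta
\end{equation}
in $(y,w,\theta)\in\R^n\times\R^{m_2}\times\R^{d_{k+1}}$. Choose any basis of their solution space, and let $d_k$ be its size. Take the $y$-, $w$- and $\theta$-parts of the basis vectors as the columns of $U_k$, $\Lambda_k$ and $\Theta_k$, respectively, and put
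\[
\bV_k=\mathbf H_kU_k+\mathbf K_k\Lambda_k+\mathbf L_k\bV_{k+1}\Theta_k.
\]

\begin{theorem}\label{exact}
For any initial pair $(t,x)$, the following are equivalent.
\begin{itemize}
\item[i)] The game has a unique open-loop equilibrium solution for $(t,x)$.
\item[ii)] $M_k>0$ for all $k\in\T_t$, and $U_t$ is invertible.
\end{itemize}
In this case $v_k^*=\Lambda_k\Theta_{k-1}\cdots\Theta_tU_t^{-1}x$, and $u^*$ is given by (\ref{resp}).

Moreover, if $M_k>0$ and $F_k$ is invertible for all $k\in\T_t$, then (R) holds if and only if all of $U_t,\ldots,U_{N-1}$ are invertible.
\end{theorem}

\begin{remark}
Thus (R) asks that (\ref{a})--(\ref{c}) be uniquely solvable from every intermediate time, whereas i) concerns time $t$ alone. The necessity argument in \cite[Section 4.3]{NLZ} passes from uniqueness for the whole system to uniqueness in the equations of a single stage. This step is invalid, since for $k>t$ the state $X_k$ itself depends, through $\bZ_k$, on the later unknowns.
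\end{remark}

\subsection{About time consistency}

Time consistency is deduced in \cite{NLZ} from the fact that (\ref{sol}) has the same form for every initial time. But the sum in (\ref{Delta}) begins at $t$, so $F_k,O_k,\bD_k,\bT_k$ may change with $t$. Example \ref{ex3} shows that the solution may change too.

This dependence disappears if $\alpha^t(x,v^{*-k})|_{\T_k}$ in (\ref{lead}) is replaced by $\alpha^k(X_k^*,v^{*-k}|_{\T_k})$. Call the resulting notion the \emph{restarted equilibrium solution}. Let (R$_0$) denote Condition (R) with every $\Delta_k$ replaced by $0$.

\begin{theorem}\label{restart}
Let $W_2>0$. The following are equivalent.
\begin{itemize}
\item[i)] A unique restarted equilibrium solution exists for every initial pair in $\T_t\times\R^n$.
\item[ii)] Condition (R$_0$) holds.
\end{itemize}
In this case the solution for $(t,x)$ is given by (\ref{sol}) with all $\Delta_k=0$. It is weakly time-consistent: for $\tau\in\T_t$, its restriction to $\T_\tau$ is the restarted equilibrium solution for $(\tau,X_\tau^*)$.
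\end{theorem}

\section{Proofs}

Sections \ref{pf-fol}--\ref{pf-main} form the complete proof of Theorem \ref{main}.

\subsection{Proof of Proposition \ref{follower}}\label{pf-fol}

By (\ref{same}), the inequalities (\ref{fol}) say that $\bar u$ minimizes $J_1(t,x;\cdot,v)$ in each variable $u_k$ separately. This function is convex and differentiable, so they hold exactly when $\bar u$ is a global minimizer.

Suppose that $M_k,\ldots,M_{N-1}>0$. Let $\pi$ be as in (\ref{resp}) and put $\varphi_k(z)=|z|^2_{P_k}+2\pi_k^Tz$. For any control $u$ with state $X$, write $y=AX_k+B_2v_k$ and $\hat u_k=-H_k^3(P_{k+1}y+\pi_{k+1})$. Completing the square gives
\begin{align}
|X_k|^2_{Q_1}+|u_k|^2_{R_1}+\varphi_{k+1}(X_{k+1})
&=|u_k-\hat u_k|^2_{M_k}+|X_k|^2_{Q_1}+\varphi_{k+1}(y)+|P_{k+1}y+\pi_{k+1}|^2_{\tC_k}\nonumber\\
&=|u_k-\hat u_k|^2_{M_k}+\varphi_k(X_k)+c_k(v),\label{square}
\end{align}
where $c_k$ is a quadratic form in $v$ alone. The second equality uses $A^T(I+P_{k+1}\tC_k)=\tA_k^T$. If all $M_k>0$, summing (\ref{square}) shows that the only minimizer is given by $u_k=\hat u_k$, $k\in\T_t$. This is (\ref{resp}).

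Otherwise, let $k$ be the last index at which $M_k$ is not positive definite, and take $w\ne0$ with $w^TM_kw\le0$. For zero initial state and $v=0$, let $h$ be the control equal to $0$ before $k$, to $w$ at $k$, and to $-H_\ell^1X_\ell$ at each $\ell>k$. Summing (\ref{square}) over the stages after $k$ gives $0\le J_1(t,0;h,0)=w^TM_kw\le0$. This number is the coefficient of $s^2$ in $s\mapsto J_1(t,x;u+sh,v)$. That function is therefore affine and nonnegative, hence constant, and no minimizer is unique. \hfill$\square$

\subsection{Proof of Proposition \ref{leader}}

By (\ref{resp}), $\alpha^t$ is linear. Put $\Gamma_{\ell k}=\partial[\alpha^t(x,v)]_\ell/\partial v_k$ and $u=\alpha^t(x,v)$. The deviation in (\ref{lead}) adds some $w$ to $v_k$, and adds $\Gamma_{\ell k}w$ to $u_\ell$ for $\ell\ge k$. By (\ref{same}), the inequality at time $k$ says that $w=0$ minimizes $J_2(t,x;\cdot,\cdot)$ under these changes, with all other entries held fixed. By convexity and the chain rule, this is equivalent to
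\begin{equation}\label{key}
q_k+\sum_{\ell=k}^{N-1}\Gamma_{\ell k}^Tp_\ell=0.
\end{equation}
(Summing over all $\ell\in\T_t$ would give the condition for the ordinary Stackelberg solution.)

It remains to write out (\ref{key}). To find $\Gamma_{\ell k}$, apply (\ref{resp}) to the zero initial state and the input that equals $w$ at time $k$ and vanishes elsewhere. Then $\pi_{i+1}=\Phi_{k,i+1}^TC_k^Tw$ for $i<k$, and $\pi_{i+1}=0$ for $i\ge k$. The state at time $k$ is $\sum_{i=t}^{k-1}\Phi_{k,i+1}\tC_i\pi_{i+1}=\Delta_k^Tw$. Hence
\[
\Gamma_{kk}=-E_k,\qquad \Gamma_{\ell k}=-H_\ell^1\Phi_{\ell,k+1}(\tB_k+\tA_k\Delta_k^T),\quad \ell>k.
\]
Set $\oZ_k=-\sum_{\ell=k}^{N-1}\Phi_{\ell,k}^T(H_\ell^1)^Tp_\ell$, so that $\oZ_k=\tA_k^T\oZ_{k+1}-(H_k^1)^Tp_k$ and $\oZ_N=0$. Then (\ref{key}) reads
\begin{equation}\label{key2}
q_k-E_k^Tp_k+(\tB_k+\tA_k\Delta_k^T)^T\oZ_{k+1}=0.
\end{equation}
Let $\bZ_k=(Z_k^T,\oZ_k^T,\pi_k^T)^T$, and substitute $p_k,q_k$ from (\ref{grad}) and $u_k$ from (\ref{resp}). The recursions for $X$ and for $Z,\oZ,\pi$ become (\ref{a}) and (\ref{b}), and (\ref{key2}) becomes (\ref{c}). Given $x$ and $v$, these recursions determine $\pi,X,Z,\oZ$ uniquely, in that order. \hfill$\square$

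\subsection{Proof of Theorem \ref{main}}\label{pf-main}

Let $\mathcal S_k$ be the linear space of solutions $(X,v,\bZ)$ of (\ref{a})--(\ref{c}) on the stages $k,\ldots,N-1$, with $X_k$ left free. In particular, $\mathcal S_N$ consists of the pairs $(X_N,\mathbf GX_N)$. By Proposition \ref{leader}, the controls that satisfy (\ref{lead}) at all times correspond one-to-one to the elements of $\mathcal S_t$ with $X_t=x$.

We claim that each value of $X_k$ belongs to exactly one element of $\mathcal S_k$, and that this element has $\bZ_k=\bT_kX_k$. This is clear for $k=N$. If it holds for $k+1$, then (\ref{c}) and (\ref{a}) at stage $k$ are equivalent to
\begin{equation}\label{step}
v_k=-F_k^{-1}(O_kX_k+\bD_k^T\bT_{k+1}X_{k+1}),\qquad \Omega_kX_{k+1}=(\tA_k-\tB_kF_k^{-1}O_k)X_k.
\end{equation}
These equations determine $X_{k+1}=\Psi_kX_k$ and $v_k$, and then (\ref{b}) gives $\bZ_k=\bT_kX_k$. The claim follows. The case $k=t$ and Proposition \ref{follower} give unique existence, and (\ref{step}), (\ref{resp}) give (\ref{sol}). \hfill$\square$

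\subsection{Proof of Theorem \ref{exact}}\label{pf-exact}

By Proposition \ref{follower}, we may assume that all $M_k>0$. We claim that $\mathcal S_k$ has linear coordinates $\theta_k\in\R^{d_k}$ in which $X_k=U_k\theta_k$ and $\bZ_k=\bV_k\theta_k$. For $k=N$, take $\theta_N=X_N$. An element of $\mathcal S_k$ is a triple $(X_k,v_k,\theta_{k+1})$ subject to (\ref{a}) and (\ref{c}), since (\ref{b}) merely defines $\bZ_k$. These constraints are (\ref{ker}). Expanding the triple in the chosen basis as $(U_k\theta_k,\Lambda_k\theta_k,\Theta_k\theta_k)$ proves the claim.

Thus i) holds if and only if $U_t\theta_t=x$ has exactly one solution. System (\ref{ker}) has $n+m_2$ equations in $n+m_2+d_{k+1}$ unknowns, so $d_t\ge\cdots\ge d_N=n$. Uniqueness makes the $n\times d_t$ matrix $U_t$ injective, and hence invertible. The converse and the formula for $v^*$ are immediate.

For the last assertion, note that $U_k$ is invertible exactly when each value of $X_k$ belongs to exactly one element of $\mathcal S_k$. Under (R), this was shown for every $k$ in Section \ref{pf-main}. If all $F_k$ are invertible but (R) fails, let $k$ be the last index at which $\Omega_k$ is singular. The reduction to (\ref{step}) is still valid at this stage, and it gives a nonzero element of $\mathcal S_k$ with $X_k=0$. So $U_k$ is not invertible. \hfill$\square$

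\subsection{Proof of Theorem \ref{restart}}

Both statements require that all $M_k>0$. By (\ref{resp}), $\alpha^t(x,v)|_{\T_k}=\alpha^k(X_k,v|_{\T_k})$. The restarted inequality at time $k$ is therefore the first inequality (\ref{lead}) of the game with initial pair $(k,X_k^*)$, for which the sum in (\ref{Delta}) is empty. By Proposition \ref{leader}, it is equivalent to (\ref{c}) with $\Delta_k=0$. Equations (\ref{a}) and (\ref{b}) do not involve $\Delta_k$.

Sections \ref{pf-main} and \ref{pf-exact} thus apply with all $\Delta_k=0$, and no coefficient now depends on the initial time. So i) holds if and only if every $U_\tau$, $\tau\in\T_t$, is invertible. Since $F_k=W_2+(H_k^2)^TR_2H_k^2>0$, this is equivalent to (R$_0$). Finally, $\Psi_k$ and the gains in (\ref{sol}) are the same for all initial pairs, which gives time consistency. \hfill$\square$

\section{Numerical examples}

The equilibria below are computed exactly, and directly from Definition \ref{def}. Throughout, $N=3$, $t=1$, $m_1=m_2=1$ and $W_1=R_2=0$.

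Consider first the scalar data
\begin{equation}\label{data}
A=B_1=B_2=Q_1=R_1=G_1=1.
\end{equation}
The follower's cost is strictly convex, and his optimality conditions are $u_2=-X_3$ and $u_1=-X_2-X_3$. With $s=x+v_1$, they give
\begin{equation}\label{exresp}
X_2=\frac{2s-v_2}{5},\qquad X_3=-u_2=\frac{s+2v_2}{5}.
\end{equation}
Adding $w$ to $v_2$ changes $u_2$ by $-2w/5$. In (\ref{lead}) at $k=2$, the starting state $X_2$ is held fixed, so the terminal state changes by $3w/5$. The leader's conditions at $k=1,2$ are therefore
\begin{equation}\label{exlead}
W_2v_1+\tfrac25Q_2X_2+\tfrac15G_2X_3=0,\qquad W_2v_2+\tfrac35G_2X_3=0.
\end{equation}

\begin{example}\label{ex1}
Take (\ref{data}) with $W_2=0$ and $Q_2=G_2=1$. There is a unique open-loop equilibrium solution for every $x$, although $F_1=F_2=0$.
\end{example}

\emph{Solution.} Equations (\ref{exlead}) say that $X_2=X_3=0$. By (\ref{exresp}), this means $v=(-x,0)$. The matrices $F_k$ vanish because $W_2=R_2=0$. \hfill$\square$

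\medskip
Assuming $W_2>0$ does not make (R) necessary.

\begin{example}\label{ex2}
Let $n=2$, $R_1=W_2=1$, $Q_2=0$ and
\[
A=Q_1=G_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad B_1=\begin{pmatrix}1\\20\end{pmatrix},\quad B_2=\begin{pmatrix}1\\9\end{pmatrix},\quad G_2=\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
There is a unique open-loop equilibrium solution for every $x$, and $F_1=F_2=1$, but $\Omega_2$ is singular.
\end{example}

\emph{Solution.} Let $a$ be the first coordinate of $x$. The follower's cost involves only the first state coordinate, so $u_2=-(s+2v_2)/5$ with $s=a+v_1$. Whatever $X_2$ is, the second coordinate of $X_3$ is $z=20u_2+9v_2=v_2-4s$. The leader's cost is $v_1^2+v_2^2+z^2$, and her conditions are $v_1=4z$ and $v_2=-z$. They reduce to $18z=-4a$, and so have exactly one solution.

On the other hand, $H_2^2=1/2$ and $E_2=-\Gamma_{22}=2/5$. Hence $\tB_2=(1/2,-1)^T$ and $\bD_2^T\mathbf G=(3/5,\,1)G_2=(0,\,1)$. Since $\bC_2^T\mathbf G=0$,
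\[
\Omega_2=I+\begin{pmatrix}1/2\\-1\end{pmatrix}(0,\,1)=\begin{pmatrix}1&1/2\\0&0\end{pmatrix}.
\]
The one-stage games starting at time $2$ also have unique solutions, by strict convexity. So even unique solvability for every initial pair in $\T_t\times\R^n$ does not imply (R). \hfill$\square$

\begin{example}\label{ex3}
Take (\ref{data}) with $W_2=1$, $Q_2=3$ and $G_2=2$; these are the coefficients of \cite[Example 2.1]{NLZ}. Condition (R) holds, but the open-loop equilibrium solution for $(1,291)$ is not weakly time-consistent.
\end{example}

\emph{Solution.} Equations (\ref{exlead}) become $39v_1-2v_2=-14x$ and $6v_1+37v_2=-6x$. For $x=291$, their unique solution gives
\[
v^*=(-106,-30),\qquad u^*=(-105,-25),\qquad X_2^*=80,\qquad X_3^*=25.
\]
Here $F_1=F_2=1$ and $\Omega_2=8/5$, so $U_2$ is invertible. By Theorem \ref{exact}, $U_1$ is invertible too, and (R) holds. For the initial pair $(2,80)$, the follower plays $u_2=-(80+v_2)/2$ and the leader minimizes $v_2^2+(80+v_2)^2/2$. She chooses $v_2=-80/3\ne-30$. \hfill$\square$

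\section{Conclusion}

The leader's equilibrium in \cite{NLZ} is described by the truncated chain rule (\ref{key}), and one backward induction turns this into the Riccati formulas. Condition (R) is sufficient for unique existence but not necessary. Once all $M_k$ are positive definite, the exact requirement is that the single matrix $U_t$ be invertible. The initial time enters the coefficients only through $\Delta_k$. This term can destroy time consistency, and restarting the follower's response removes it.

\end{document}
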